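# A Sharp Robust S-Lemma and Exact Worst-Case Duality Gaps for Homogeneous Quadratic Optimization under Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust value of a non-convex quadratic problem is known to equal the value of its optimistic dual when a certain joint range of quadratic forms is convex. We determine how far apart the two values can be without this hypothesis. Consider the maximization, over a fixed centred ellipsoid, of a quadratic form that depends affinely on $k$ interval parameters. We prove that the gap is at most $\cos(\pi/2k)$ times the size of the perturbation. If every scenario is positive semidefinite, the robust value is at least $1-\cos(\pi/2k)$ times the dual value. Both constants are independent of the dimension and are attained for every $k$. We also obtain the exact worst-case ratio when the objective and the constraint each carry $k$ intervals, the objective scenarios being positive semidefinite and the nominal constraint positive definite. For non-homogeneous objectives on a fixed ellipsoid, we find the optimal order $k^{-2}$. The proof combines nodal domains of polynomials with a superharmonic barrier.

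## 1. Introduction

This paper concerns decisions that must be taken before the data of a quadratic problem are known. Two situations are typical: (a) a transmitter with limited power chooses a beam, while the channel correlations are known only within tolerances; (b) a statistician seeks a direction of large variance, while the covariance matrix depends on parameters confined to confidence intervals. The *robust value* is what a single decision can guarantee in all scenarios. The *optimistic dual* of Beck and Ben-Tal [4] bounds it by means of one scenario and one Lagrange multiplier. Each scenario above is an eigenvalue problem, so one wants to know how much a single scenario can certify.

For non-convex quadratic problems, the answers have come from the convexity theorems of Dines [8] and Polyak [21]. Jeyakumar and Li [15] treated an uncertain constraint under a joint-range convexity assumption; see also [9, 12]. Barro, Sanogo, Zongo and Traoré [2] made the objective uncertain as well, and named the assumption Dines–Polyak–Jeyakumar (DPJ) convexity. It can fail with two variables, and convexity of a joint range is hard to check in general (see [10]). Yuan's lemma [23] needs no such assumption, but it covers only one interval.

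Without convexity, one turns to approximate S-lemmas and rounding theorems [5, 14, 17, 22]. The closest is due to Luo, Sidiropoulos, Tseng and Zhang [17]. For the minimum of $m$ positive semidefinite real forms, they proved that the true value is at least $\pi/(27m^2)$ times the semidefinite bound, and that the order $m^{-2}$ is correct. A box with $k$ parameters has $2^k$ vertices, so this gives a ratio of order $4^{-k}$. To our knowledge, no ratio polynomial in $k$ has been recorded.

Our purpose is to find the exact answer for intervals. Put $c_k=\cos(\pi/2k)$ and $A_u=A_0+\sum_{i=1}^k u_iA_i$ for $u\in[-1,1]^k$, with arbitrary symmetric matrices $A_i$. If $C\succeq\sum u_iA_i$ for all such $u$, we prove (Corollary 1) that

$$\max_u x^TA_ux\ge0\ \text{ for all }x\quad\Longrightarrow\quad A_{\bar u}+c_kC\succeq0\ \text{ for some }\bar u\text{ with }\|\bar u\|_\infty\le1-c_k .$$

The constant $c_k$ cannot be lowered, and $c_1=0$ gives Yuan's lemma. For positive semidefinite scenarios, the ratio $4^{-k}$ is then replaced by the exact value $1-c_k\sim\pi^2/(8k^2)$. Now take the homogeneous model of [2], with one interval in the objective and one in the constraint. In the case of a convex form maximized over ellipsoids, dropping DPJ-convexity costs a factor of at most $2$, and this factor occurs.

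Our starting observation is that the worst scenario can change only on a hypersurface of degree $2k$. This links the question to the zone theorem of Jiang and Polyanskii [16], and to its polynomial versions due to Ortega-Moreno [18], Zhao [24], and Glazyrin, Karasev and Polyanskii [13]. Those results lead to half of the optimal ratio (Remark 1). We reach the exact constant by a different, spectral argument.

Section 2 describes the model. Section 3 proves the substitute for joint-range convexity and the robust S-lemma. Section 4 derives single-scenario certificates in the homogeneous and non-homogeneous cases. Section 5 treats the optimistic dual and gives an algorithm. Section 6 contains the extremal examples, and Section 7 concludes.

## 2. The Uncertain Quadratic Optimization Model

We write $\mathbb S_n$ for the real symmetric $n\times n$ matrices, $\langle A,X\rangle=\operatorname{tr}(AX)$, $|x|$ for the Euclidean norm and $\|M\|$ for the spectral norm. Every $M\in\mathbb S_n$ splits as $M=M_+-M_-$ with $M_\pm\succeq0$ and $M_+M_-=0$. A *nodal domain* of a homogeneous polynomial $F$ is a connected component of $\{x:|x|=1,\ F(x)\ne0\}$.

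Let $\mathcal U=[-1,1]^k$ and $\mathcal V=[-1,1]^l$ with $k,l\ge1$. Let $f_u=f_0+\sum u_if_i$ and $g_v=g_0+\sum v_jg_j$ be polynomials of degree at most two on $\mathbb R^n$. The robust counterpart is

$$P=\max\Big\{\min_{u\in\mathcal U}f_u(x)\ :\ g_v(x)\le1\ \ \forall v\in\mathcal V\Big\}.\tag{RQ}$$

Changing the sign of the objective gives the min–max form used in [2]. The problem is *homogeneous* if $f_u(x)=x^TA_ux$ and $g_v(x)=x^TB_vx$, where

$$A_u=A_0+\sum_{i=1}^ku_iA_i,\qquad B_v=B_0+\sum_{j=1}^lv_jB_j .$$

In that case we always assume $B_0\succ0$, so that $P$ is attained and $P\ge0$. The constraint is *certain* if $g_v=g_0$ for all $v$.

## 3. Quadratic Forms and S-procedures without Convexity

Throughout this section,
$$N=2k,\qquad c=c_k=\cos(\pi/N),\qquad\rho=1-c .$$
The following known result is needed only for $k\le2$.

**Theorem 1 (Barvinok [3], Pataki [19]).** *Given $X\succeq0$ and $H_1,\dots,H_m\in\mathbb S_n$, there is $X'\succeq0$ with $\langle H_i,X'\rangle=\langle H_i,X\rangle$ for all $i$, whose rank $r$ satisfies $r(r+1)/2\le m$.*

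For $k\ge3$ we have $\rho<1/7$. In that case put $\kappa=c+\frac12$, $\eta=c-\frac12>0$ and

$$\psi(M)=\rho\operatorname{tr}M+\eta\operatorname{tr}M_++\kappa\|M_+\|.\tag{1}$$

This function is convex and positively homogeneous, hence subadditive. It can also be written as

$$\psi(M)=(1+c)\|M_+\|+\tfrac12\big(\operatorname{tr}M_+-\|M_+\|\big)-\rho\operatorname{tr}M_- .\tag{2}$$

The first lemma shows that $\psi(M)\le0$ makes the cone $\{x^TMx>0\}$ thin in the sense of potential theory.

**Lemma 1 (Barrier).** *Let $k\ge3$ and $\psi(M)\le0$, and suppose that $\Gamma=\{x:x^TMx>0\}$ is nonempty. Then $M_-\neq0$, and there is a smooth function $h>0$ on $\Gamma$, homogeneous of degree $N$, with $\Delta h\le0$.*

**Proof.** Since $M_+\ne0$, (2) gives $M_-\ne0$. Put
$$Q_-=\frac{M_-}{\operatorname{tr}M_-},\qquad Q_+=\frac{1+c}{\rho}\,\frac{M_+}{\operatorname{tr}M_-}.$$
As $2(1+c)\le N-1$, formula (2) yields

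$$\|Q_+\|+\frac{\operatorname{tr}Q_+-\|Q_+\|}{N-1}\le1.\tag{3}$$

Let $\xi=(x^TQ_+x)^{1/2}$ and $\zeta=(x^TQ_-x)^{1/2}$, and write $\xi+i\zeta=re^{i\theta}$. Because $\rho/(1+c)=\tan^2(\pi/2N)$, on $\Gamma$ we have $\xi>0$ and $0\le\theta<\pi/2N$. Define
$$h(x)=H(\xi,\zeta),\qquad H(\xi,\zeta)=\operatorname{Re}(\xi+i\zeta)^N=r^N\cos N\theta .$$
This function is positive on $\Gamma$. It is smooth there, since $H$ is a polynomial in $\xi$ and $\zeta^2$. By continuity, it suffices to prove $\Delta h\le0$ where $\zeta>0$.

Put $p=|\nabla\xi|^2\le\|Q_+\|$ and $q=|\nabla\zeta|^2\le1$. We have
$$\nabla\xi\cdot\nabla\zeta=0,\qquad\Delta\xi=\frac{\operatorname{tr}Q_+-p}{\xi},\qquad\Delta\zeta=\frac{1-q}{\zeta}.$$
Since $H_{\zeta\zeta}=-H_{\xi\xi}$, it follows that
$$\Delta h=H_{\xi\xi}\,(p-q)+\frac{H_\xi}{\xi}(\operatorname{tr}Q_+-p)+\frac{H_\zeta}{\zeta}(1-q).$$
Here $H_{\xi\xi}=N(N-1)r^{N-2}\cos((N-2)\theta)>0$. Moreover,
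$$\frac{H_\xi}{\xi}=Nr^{N-2}\,\frac{\cos((N-1)\theta)}{\cos\theta}\le\frac{H_{\xi\xi}}{N-1},$$
$$\frac{H_\zeta}{\zeta}=-Nr^{N-2}\,\frac{\sin((N-1)\theta)}{\sin\theta}=-Nr^{N-2}\sum_{j=0}^{N-2}\cos((N-2-2j)\theta)\le-H_{\xi\xi}.$$
Therefore
$$\Delta h\le H_{\xi\xi}\Big(p+\frac{\operatorname{tr}Q_+-p}{N-1}-1\Big).$$
The bracket increases with $p$, so it is nonpositive by (3). ∎

The second lemma provides one change of variables after which Lemma 1 applies to all the cones that we shall meet.

**Lemma 2 (Choice of coordinates).** *Let $k\ge3$, $n\ge2$, $X\succ0$ and $\operatorname{tr}X=1$. There is $\Sigma\succ0$ such that*
$$\psi\big(\Sigma^{1/2}(\rho\langle G,X\rangle I-G)\Sigma^{1/2}\big)\le0\qquad\text{for every }G\succeq0 .$$

**Proof.** We may assume $X=\operatorname{diag}(x_1,\dots,x_n)$.

*First step: construction of $\Sigma$.* For a probability vector $\sigma\in\mathbb R^n$, let $a\ge b$ be its two largest entries. Put $\delta=a-b$, $\varepsilon=1-a-b$ and
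$$\Lambda_j(\sigma)=1-\frac\varepsilon2+c\delta+\frac{c\delta^2}{2}-2c(\sigma_j-b)_++(b-\sigma_j)_+ .$$
These functions are continuous, and $\Lambda_j\ge1-\varepsilon-\delta=2b\ge0$. Using $2a=1-\varepsilon+\delta$ and $b\le(1-\varepsilon)/2$, we get

$$\sum_j\sigma_j\Lambda_j\le1-\frac\varepsilon2+c\Big(\delta\varepsilon-\frac{\delta^2}2\Big)+\varepsilon b\le1-\frac\varepsilon2+\frac{\varepsilon^2}2+\frac{\varepsilon(1-\varepsilon)}2=1.\tag{4}$$

Let $w_j(\sigma)=x_j-\sigma_j(2-\Lambda_j(\sigma))$. By (4), $\sum_jw_j\le0$. Put $W=\sum_j(w_j)_+$. By Brouwer's theorem, the map $\sigma\mapsto(\sigma+w_+)/(1+W)$ has a fixed point, at which $(w_j)_+=W\sigma_j$.

Suppose that $W>0$ at this point. Then $w_j>0$ when $\sigma_j>0$, while $w_j=x_j>0$ when $\sigma_j=0$. This contradicts $\sum w_j\le0$. Hence

$$\sigma_j(2-\Lambda_j)\ge x_j>0\qquad\text{for all }j.\tag{5}$$

We take $\Sigma=\operatorname{diag}(\sigma)\succ0$, and number the coordinates so that $\sigma_1=a$.

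*Second step: reduction to rank one.* By subadditivity and homogeneity of $\psi$, it suffices to treat $G=\Sigma^{-1/2}zz^T\Sigma^{-1/2}$ with $|z|=1$. The matrix in the statement is then
$$M=t\Sigma-zz^T,\qquad t=\rho\sum_j x_jz_j^2/\sigma_j .$$
Put $L=\sum_j\Lambda_jz_j^2\ge0$. By (5),

$$0<t\le\rho(2-L)<\tfrac27,\qquad\text{so that}\qquad\frac t{1-t}\le\frac25.\tag{6}$$

The matrix $M$ has exactly one negative eigenvalue, say $-\nu$. With $\mu=\|M_+\|$, formula (1) becomes

$$\psi(M)=\tfrac12(t-1)+\eta\nu+\kappa\mu.\tag{7}$$

*Third step: the extreme eigenvalues.* Put
$$p=z_1^2,\qquad d=\sum_j(b-\sigma_j)_+z_j^2,\qquad s=z^T\Sigma z=b+\delta p-d .$$
We have $M\preceq tbI+(t\delta e_1e_1^T-zz^T)$. The matrix in parentheses has rank at most two. Its extreme eigenvalues have product $-t\delta(1-p)$, and the smaller one is at most $t\delta p-1$. Using (6) and $p(1-p)\le\frac14$, we obtain

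$$\mu\le tb+\frac{t\delta(1-p)}{1-t\delta p}\le t\Big(b+\delta(1-p)+\frac{\delta^2}{10}\Big).\tag{8}$$

Next, write $M$ in block form along $\mathbb Rz\oplus z^\perp$. The first diagonal entry is $ts-1$, and the other diagonal block is positive semidefinite. The off-diagonal block has squared norm $t^2V$, where
$$V=|(\Sigma-sI)z|^2\le|(\Sigma-bI)z|^2\le\delta^2+d .$$
Replacing the semidefinite block by zero can only lower the least eigenvalue. The new least eigenvalue $-\nu'$ satisfies $\nu'(\nu'-1+ts)=t^2V$ and $\nu'\ge1-ts$. Thus

$$\nu\le1-ts+\frac{t^2V}{1-ts}\le1-ts+\frac{2t}5(\delta^2+d).\tag{9}$$

Insert (8) and (9) into (7), and use $\kappa-\eta=1$ and $\kappa+\eta=2c$. This gives
$$\psi(M)\le-\rho+t\Big[1-\frac\varepsilon2+c\delta-2c\delta p+\frac{7\eta}5d+\Big(\frac c2-\frac3{20}\Big)\delta^2\Big]\le-\rho+tL,$$
because $7\eta/5\le1$. Finally, $tL\le\rho L(2-L)\le\rho$ by (6). ∎

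We can now show that one nodal domain of a polynomial of degree $N$ is large for all semidefinite forms at once.

**Proposition 1.** *Let $F\neq0$ be a homogeneous polynomial of degree $N=2k$ on $\mathbb R^n$, $n\ge2$. Assume that $k\ge3$ or $n=2$. Let $X\succ0$ with $\operatorname{tr}X=1$. Then $F$ has a nodal domain $O$ such that*
$$\max_{x\in\overline O}\,x^TGx\ge\rho\langle G,X\rangle\qquad\text{for every }G\succeq0 .$$

**Proof.** Suppose the contrary. Then each nodal domain $O$ has a matrix $G_O\succeq0$ with

$$x^T\big(\rho\langle G_O,X\rangle I-G_O\big)x>0\qquad\text{on }\overline O.\tag{10}$$

*First case: $n=2$.* The set $S=\{Y\succeq0:\operatorname{tr}Y=1\}$ is a disc, whose radius we take as the unit of length. Its boundary consists of the matrices $xx^T$ with $|x|=1$. Since $F$ vanishes on at most $N$ lines, there are at most $N$ nodal domains up to the symmetry $x\mapsto-x$. Choosing one from each class, define
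$$\Pi=\{Y\in\mathbb S_2:\operatorname{tr}Y=1,\ \langle G_O,Y\rangle\ge\rho\langle G_O,X\rangle\text{ for each chosen }O\}.$$
This convex set contains the disc $\rho X+cS\subset S$, and by (10) it misses $\partial S$. Hence it lies in the interior of $S$.

For $N=2$ this is impossible, because a nonempty intersection of two half-planes is unbounded. For $N\ge4$ we use the extremal properties of regular polygons [11]. A polygon with at most $N$ sides that contains a disc of radius $c$ has area at least $Nc^2\tan(\pi/N)=\frac N2\sin(2\pi/N)$. One that lies in the open unit disc has area less than $\frac N2\sin(2\pi/N)$. This is a contradiction.

*Second case: $k\ge3$.* Take $\Sigma$ from Lemma 2 and replace $F(x)$ by $F(\Sigma^{1/2}x)$. By (10), the closure of each nodal domain $O$ of the new polynomial lies in a cone $\{x^TM_Ox>0\}$ with $\psi(M_O)\le0$. Let $h=h_O$ be the function given by Lemma 1.

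From now on, gradients and integrals are taken on the unit sphere, and $\Delta_S$ denotes its Laplacian. Put $\lambda=N(N+n-2)$. Homogeneity and $\Delta h\le0$ give $\Delta_Sh\le-\lambda h$ near $\overline O$. We use Picone's identity (see [1]):
$$\operatorname{div}\Big(\frac{F^2}{h}\nabla h\Big)=|\nabla F|^2+F^2\,\frac{\Delta_Sh}{h}-h^2\Big|\nabla\frac Fh\Big|^2 .$$
Since $F=0$ on $\partial O$, the vector field on the left, extended by zero outside $O$, is of class $C^1$. Its divergence therefore has integral zero. Summing over the nodal domains, we get
$$\sum_O\int_Oh_O^2\Big|\nabla\frac F{h_O}\Big|^2\le\int\big(|\nabla F|^2-\lambda F^2\big).$$
The right side is nonpositive, because $F$ is a sum of spherical harmonics of degree at most $N$. So $F/h_O$ is constant on each $O$.

As $M_O$ has a negative eigenvalue, $O$ is not the whole sphere. It thus has a boundary point, where $F=0$ and $h_O>0$. The constant must be zero, which is absurd. ∎

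The next theorem is our replacement for DPJ-convexity. If the joint range of $I$ and the matrices $G_u$ were convex, it would hold with the factor $1$.

**Theorem 2.** *Let $\mathcal U$ be the box $[-1,1]^k$ or, more generally, a polytope whose edges have at most $k$ directions. Let $u\mapsto G_u\in\mathbb S_n$ be affine, with $G_u\succeq0$ on $\mathcal U$. For every $X\succeq0$ with $\operatorname{tr}X=1$, there is a unit vector $x$ such that*
$$x^TG_ux\ge\Big(1-\cos\frac\pi{2k}\Big)\langle G_u,X\rangle\qquad\text{for all }u\in\mathcal U .$$

**Proof.** The dimension of $\mathcal U$ is at most $k$. If $k\le2$, then $I$ and the $G_u$ span a space of dimension at most four, and Theorem 1 lets us assume $\operatorname{rank}X\le2$. In all cases we restrict the forms to the range of $X$, so that $X\succ0$. The case $n=1$ is trivial. Otherwise $k\ge3$ or $n=2$, as Proposition 1 requires.

Consider the affine function $\ell_x(u)=\rho\langle G_u,X\rangle|x|^2-x^TG_ux$. Its derivatives along the edge directions are at most $k$ quadratic forms in $x$. Let $F$ be the product of those that are not identically zero, multiplied by the power of $|x|^2$ that makes the degree $2k$. Let $O$ be the nodal domain given by Proposition 1.

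Each of these derivatives has constant sign on $O$. A vertex maximizes an affine function exactly when no edge leaving it is increasing. Hence one vertex $u^*$ maximizes $\ell_x$ for every $x\in O$, and by continuity for every $x\in\overline O$. Proposition 1 with $G=G_{u^*}$ gives $x\in\overline O$ with $\ell_x(u^*)\le0$. Then $\ell_x\le0$ on $\mathcal U$. ∎

**Remark 1.** By [13], some nodal domain of $F$ contains an open cap of radius $\pi/4k$. A cap yields the factor $\sin^2(\pi/4k)=\rho/2$. It yields no more as $n\to\infty$, as one sees by taking $X=I/n$ and for $G$ the projection orthogonal to its centre.

**Remark 2.** The budgeted set $\{u\in\mathbb R^q:\|u\|_\infty\le1,\ \|u\|_1\le\gamma\}$ of [6] has only the edge directions $e_i$ and $e_i\pm e_j$. Theorem 2 applies to it with $k=q^2$.

From here on $\mathcal U$ is again the box. The following result places no sign condition on the scenarios.

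**Corollary 1 (Sharp robust S-lemma).** *Let $A_0,\dots,A_k,C\in\mathbb S_n$ satisfy $\sum_{i=1}^ku_iA_i\preceq C$ for all $u\in\mathcal U$. If $\max_{u\in\mathcal U}x^TA_ux\ge0$ for all $x$, then there is $\bar u$ with*
$$\|\bar u\|_\infty\le1-c_k\qquad\text{and}\qquad A_{\bar u}+c_kC\succeq0 .$$

**Proof.** Put $G_u=C-\sum u_iA_i\succeq0$ and $B=C+A_0$. The hypothesis says that $\min_ux^TG_ux\le x^TBx$ for all $x$. In particular $B\succeq0$.

Fix $\epsilon>0$ and choose coordinates in which $B+\epsilon I$ becomes the identity. Let $\lambda=\min_u\lambda_{\max}(G_u)$. By the minimax theorem, there is $X\succeq0$ of trace one with $\langle G_u,X\rangle\ge\lambda$ for all $u$. Theorem 2 gives a unit vector $x$ with $\rho\lambda\le\min_ux^TG_ux\le1$.

In the original coordinates, this means that $\rho G_u\preceq B+\epsilon I$ for some $u\in\mathcal U$. Letting $\epsilon\to0$ and using compactness, we find $u\in\mathcal U$ with $\rho G_u\preceq B$. This is the claim with $\bar u=\rho u$. ∎

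One may always take $C=\sum_{i=1}^k(A_i^2)^{1/2}$. Example 1 shows that the constants in Theorem 2 and Corollary 1 are optimal for the box.

## 4. Certificates for Robust Solutions under Data Uncertainty

### 4.1 Homogeneous Case

Under DPJ-convexity, the second-order condition of [2] provides a scenario with $PB_{\bar v}-A_{\bar u}\succeq0$. We now determine what remains of it in general. For $0\le\alpha\le1$ and $\beta\ge0$, put
$$\Theta=\max\Big\{\frac{1-\alpha c_k}{1+\beta},\ \frac{1-\alpha}{1+\beta c_l}\Big\}>0 .$$

**Theorem 3 (Second-order condition).** *Let (RQ) be homogeneous with $B_0\succ0$.*

*(i) Suppose that the constraint is certain and that $\sum u_iA_i\preceq\omega B_0$ on $\mathcal U$. Then $(P+c_k\omega)B_0-A_{\bar u}\succeq0$ for some $\bar u\in\mathcal U$.*

*(ii) Suppose that $A_0\succeq0$, that $\sum u_iA_i\preceq\alpha A_0$ on $\mathcal U$ with $0\le\alpha\le1$, and that $\sum v_jB_j\preceq\beta B_0$ on $\mathcal V$. Then $(P/\Theta)B_{\bar v}-A_{\bar u}\succeq0$ for some $(\bar u,\bar v)\in\mathcal U\times\mathcal V$.*

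The numbers $\alpha$ and $\beta$ are relative levels of uncertainty. With $\alpha=1$, the assumption on the objective says exactly that every $A_u$ is positive semidefinite.

**Proof.** By homogeneity,

$$\min_ux^TA_ux\le P\max_vx^TB_vx\qquad\text{for all }x.\tag{11}$$

(i) Apply Corollary 1 to the family $PB_0-A_u$ with $C=\omega B_0$.

(ii) Since $B_v\preceq(1+\beta)B_0$, inequality (11) lets us apply Corollary 1 to the family $P(1+\beta)B_0-A_u$ with $C=\alpha A_0$. We obtain $u$ with $\|u\|_\infty\le1-c_k\le1-\alpha c_k$ and
$$P(1+\beta)B_0\succeq(1-\alpha c_k)A_0+\sum u_iA_i=(1-\alpha c_k)A_{\bar u},\qquad\bar u=\frac u{1-\alpha c_k}\in\mathcal U .$$
Similarly, $A_u\succeq(1-\alpha)A_0$, so Corollary 1 applies to the family $PB_v-(1-\alpha)A_0$ with $C=P\beta B_0$. We obtain $v\in\mathcal V$ with
$$(1-\alpha)A_0\preceq P(B_v+\beta c_lB_0)=P(1+\beta c_l)B_{\bar v},\qquad\bar v=\frac v{1+\beta c_l}\in\mathcal V .$$
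Take the scenario $(\bar u,0)$ or $(0,\bar v)$, according to which term attains $\Theta$. ∎

### 4.2 Non-homogeneous Case

Here the $f_i$ are arbitrary quadratic functions, and the feasible set is a fixed ellipsoid $K=\{g_0\le1\}$, where $g_0(x)=(x-x_c)^TB_0(x-x_c)$ and $B_0\succ0$. Values are measured from
$$m=\min\{f_u(x):x\in K,\ u\in\mathcal U\}.$$
We use the following theorem of [13]: *for a real polynomial of degree $d\ge1$ on $\mathbb R^n$, some point of the closed unit ball is at distance at least $1/d$ from its zero set.*

**Theorem 4.** *In this setting, there are a vertex $\bar u$ of $\mathcal U$ and $\lambda\ge0$ such that*
$$f_{\bar u}(x)+\lambda(1-g_0(x))\le m+(4k+1)^2(P-m)\qquad\text{for all }x\in\mathbb R^n .$$

**Proof.** After an affine change of variables, $K$ is the unit ball. Let $F$ be the product of the nonconstant functions among $f_1,\dots,f_k$, and put $r=1/(2k+1)$. Applying the quoted theorem to $F(2krx)$, we find $x_0$ with $|x_0|\le2kr$ such that $F$ has no zero at distance less than $r$ from $x_0$. If $F$ is constant, take $x_0=0$.

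The closed ball of centre $x_0$ and radius $r$ lies in $K$, and one vertex $\bar u$ is a worst scenario throughout it. Hence $m\le f_{\bar u}\le P$ on this ball. For a unit vector $e$, put $\varphi(s)=f_{\bar u}(x_0+sre)-m$. For $s\ge1$, interpolation gives
$$\varphi(s)=\frac{s(s+1)}2\varphi(1)+\frac{s(s-1)}2\varphi(-1)-(s^2-1)\varphi(0)\le s^2(P-m).$$
Every point of $K$ is within $(4k+1)r$ of $x_0$. So $f_{\bar u}\le m+(4k+1)^2(P-m)$ on $K$. The classical S-lemma [20], for one strictly feasible quadratic constraint, supplies $\lambda$. ∎

## 5. Optimistic Dual and the Robust Duality Gap

The optimistic dual of (RQ) is

$$D=\inf_{u\in\mathcal U,\ v\in\mathcal V,\ \lambda\ge0}\ \sup_{x\in\mathbb R^n}\big\{f_u(x)+\lambda(1-g_v(x))\big\}.\tag{OD}$$

Evaluating at a robust solution gives $P\le D$. In the homogeneous case, $D$ is the infimum of the $\lambda\ge0$ such that $\lambda B_v\succeq A_u$ for some scenario.

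**Theorem 5 (Duality gap).**

*(i) Under the assumptions of Theorem 3(i), $D-P\le\omega\cos(\pi/2k)$. Equality is attained for every $k$.*

*(ii) Under the assumptions of Theorem 3(ii), $P\ge\Theta D$. Equality, with $D>0$, is attained for all admissible $\alpha,\beta$ when $k=l$, and for all $k,l$ when $\alpha\beta=0$. In particular, for positive semidefinite scenarios $A_u$ and a certain constraint, the least possible ratio $P/D$ is exactly $1-\cos(\pi/2k)$.*

*(iii) Under the assumptions of Theorem 4, $P-m\ge(D-m)/(4k+1)^2$. The order $k^{-2}$ is optimal.*

**Proof.** The certificates of Theorems 3 and 4 are admissible in (OD), which gives the three inequalities. The sharpness statements are proved in Example 1. ∎

The proof of Theorem 2 is not constructive. The maximization argument of [13, 18, 24] can, however, be turned into a local search that loses only a constant factor.

**Proposition 2.** *Let (RQ) be homogeneous with $n\ge2$, all $A_u\succeq0$, and the certain constraint $|x|\le1$. A unit vector $y$ with $\min_uy^TA_uy\ge\frac18(1-c_k)D$ can be found in $O(k\log2k)$ steps. Each step computes one extreme eigenvector and evaluates the forms at $O(k)$ points.*

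**Proof.** Let $N=2k$. Let $F_j$ be the product of the forms $x^TA_ix/\|A_i\|$ with $1\le i\le j$ and $A_i\ne0$, and put $F=F_k$. Then $|F|\le1$ on the sphere.

On a great circle, $F_j$ is a trigonometric polynomial $T$ of degree at most $N$. The Bernstein–Szegő inequality $T'^2+N^2T^2\le N^2\|T\|_\infty^2$ (see [7]) says that $\arcsin(T/\|T\|_\infty)$ is $N$-Lipschitz. So the best of $6N$ equally spaced points has $|T|\ge\frac{\sqrt3}2\|T\|_\infty$. We call the choice of this point a *search*.

Start from any unit vector $x$. For each $j$ in turn with $A_j\ne0$, replace $x$ by the result of a search for $|F_j|$ on a great circle through $x$ and an eigenvector of $A_j$ with eigenvalue $\pm\|A_j\|$. On this circle, $|F_{j-1}|\ge\frac12|F_{j-1}(x)|$ along some arc of length $2\pi/3N$. By interpolation at the midpoint and the ends of the arc, the new factor has modulus at least $\gamma k^{-2}$ at one of these points, where $\gamma>0$ is an absolute constant. This phase therefore ends with $\log(1/|F(x)|)=O(k\log2k)$.

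Now let $u$ be a worst vertex at $x$, and let $w$ be a unit top eigenvector of $A_u$. Take a great circle through $x$ and $w$. One of its two points $y$ at angle $\pi/8k$ from $x$ satisfies $(w^Ty)^2\ge\sin^2(\pi/8k)$. Then
$$y^TA_uy\ge\sin^2(\pi/8k)\,\lambda_{\max}(A_u)\ge\tfrac18(1-c_k)D .$$
If $u$ is also a worst scenario at $y$, we stop. Otherwise $F$ vanishes between $x$ and $y$, so $|F(x)|\le\|T\|_\infty/\sqrt2$ on this circle. A search then multiplies $|F(x)|$ by at least $\sqrt{3/2}$, and we repeat. This can happen only $O(k\log2k)$ times. ∎

## 6. Examples

**Example 1 (Equality).** We adapt to intervals the planar example with equally spaced directions from [17]. Let
$$R(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},\qquad x=(\cos\theta,\sin\theta)^T,$$
so that $x^TR(\phi)x=\cos(2\theta-\phi)$. A regular $2k$-gon is a sum of $k$ segments. Hence there are traceless matrices $E_i,E_i'$, $1\le i\le k$, with
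$$\Big\{\sum u_iE_i:u\in\mathcal U\Big\}=\operatorname{conv}\Big\{R\Big(\frac{j\pi}k\Big):j\in\mathbb Z\Big\},$$
$$\Big\{\sum v_iE'_i:v\in\mathcal U\Big\}=\operatorname{conv}\Big\{R\Big(\frac{(2j+1)\pi}{2k}\Big):j\in\mathbb Z\Big\}.$$
Take $l=k$, $A_u=I+\alpha\sum u_iE_i$ and $B_v=I+\beta\sum v_iE_i'$. The assumptions of Theorem 3(ii) hold. All these matrices have trace two and $A_0=B_0$, so $D=1$.

Let $d\in[0,\pi/2k]$ be the distance from $2\theta$ to $\frac\pi k\mathbb Z$. Then
$$\frac{\min_ux^TA_ux}{\max_vx^TB_vx}=\frac{1-\alpha\cos d}{1+\beta\cos(\pi/2k-d)} .$$
The values at the two endpoints are the two terms that define $\Theta$. The numerator minus $\Theta$ times the denominator is convex in $d$, hence nonpositive. Therefore $P=\Theta$. When $\alpha=0$ or $\beta=0$, the number of parameters in the corresponding family plays no role. This completes Theorem 5(ii).

With $\alpha=1$ and $\beta=0$, we have $\omega=1$, $m=0$ and $P=1-c_k$. This proves the sharpness statements in (i) and (iii). With $G_u=A_u$ and $X=I/2$, it shows that Theorem 2 is optimal.

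Finally, the family $-c_kI+\sum u_iE_i$ with $C=I$ satisfies the hypothesis of Corollary 1. Taking traces shows that $c_k$ cannot be lowered there, even if $\bar u$ may range over all of $\mathcal U$.

For the model of [2], where $k=l=1$, the exact ratio is $\max\{1/(1+\beta),\,1-\alpha\}$. It equals $1/2$ at $\alpha=\beta=1$.

**Example 2 (Complex variables).** For $m$ listed Hermitian scenarios, the ratio improves from order $m^{-2}$ to order $m^{-1}$ [17]. For intervals there is no such improvement.

Hermitian forms on $\mathbb C^2$ correspond to affine functions on the unit ball of $\mathbb R^3$, and unit vectors correspond to points of its boundary. Let $\varphi$ be the maximum of the tangents to $t^2$ at the midpoints of $q+1$ equal subintervals of $[-1,1]$. Then $t^2-(q+1)^{-2}\le\varphi(t)\le t^2$ on $[-1,1]$, and $\varphi$ is an affine function plus $q$ absolute values of affine functions.

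So $g(y)=1-\sum_{i=1}^3\varphi(y_i)$ is the worst case of an interval family with $k=3q$. It is nonnegative on the ball, so all scenarios are positive semidefinite. We have $D\ge g(0)\ge1$ and $P\le3/(q+1)^2$.

**Example 3 (Limits of the model).** Replace the box by the unit disc and take $A_u=I+u_1R(0)+u_2R(\pi/2)$ with the constraint $|x|\le1$. Then $P=0$ and $D=1$. No positive ratio therefore exists for ellipsoidal uncertainty.

Nor does one exist when the constraint has an uncertain linear term. For the maximization of $x^2$ subject to $\epsilon x^2+vx\le1$ for all $|v|\le1$, we have $P\le1$ and $D\ge1/\epsilon$.

## 7. Conclusion

We have replaced joint-range convexity by an inequality that holds for all positive semidefinite interval families, with the optimal constant $1-\cos(\pi/2k)$. It gives a sharp extension of Yuan's lemma to any number of intervals and arbitrary symmetric data. It also gives the exact worst-case duality gap for the homogeneous problems covered by the equality cases of Theorem 5.

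Three questions remain open. We do not know the exact ratio in general when $k\ne l$ and $\alpha\beta>0$. In the non-homogeneous case we have the correct order but not the best constant. Finally, our algorithm is guaranteed only one eighth of the optimal ratio.

## References

[1] Allegretto, W. and Huang, Y. X. (1998). A Picone's identity for the p-Laplacian and applications, Nonlinear Analysis, 32, 819-830.

[2] Barro, M., Sanogo, S., Zongo, M. and Traoré, S. Characterization of Robust Solution Quadratically Constrained Quadratic Optimization Problem Subjected to Data Uncertainty.

[3] Barvinok, A. (1995). Problems of distance geometry and convex properties of quadratic maps, Discrete Comput. Geom., 13, 189-202.

[4] Beck, A. and Ben-Tal, A. (2009). Duality in robust optimization: primal worst equals dual best, Oper. Res. Lett., 37, 1-6.

[5] Ben-Tal, A., Nemirovski, A. and Roos, C. (2002). Robust solutions of uncertain quadratic and conic-quadratic problems, SIAM J. Optim., 13, 535-560.

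[6] Bertsimas, D. and Sim, M. (2004). The price of robustness, Oper. Res., 52, 35-53.

[7] Borwein, P. and Erdélyi, T. (1995). Polynomials and Polynomial Inequalities, Springer.

[8] Dines, L. L. (1941). On the mapping of quadratic forms, Bull. Amer. Math. Soc., 47, 494-498.

[9] Dinh, N., Goberna, M. A., Long, D. H. and Volle, M. (2025). Robust generalized S-procedure, arXiv:2512.22561.

[10] Dymarsky, A., Gryazina, E., Volodin, S. and Polyak, B. (2018). Geometry of quadratic maps via convex relaxation, arXiv:1810.00896.

[11] Fejes Tóth, L. (1953). Lagerungen in der Ebene, auf der Kugel und im Raum, Springer.

[12] Flores-Bazán, F., García, Y. and Pérez, A. (2022). On a class of robust nonconvex quadratic optimization problems, arXiv:2210.02369.

[13] Glazyrin, A., Karasev, R. and Polyanskii, A. (2023). Covering by planks and avoiding zeros of polynomial mappings, Int. Math. Res. Not., 2023(13), 11684-11700.

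[14] He, S., Luo, Z.-Q., Nie, J. and Zhang, S. (2008). Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization, SIAM J. Optim., 19, 503-523.

[15] Jeyakumar, V. and Li, G. Y. (2013). Robust solutions of quadratic optimization over single quadratic constraint under interval uncertainty, J. Global Optim., 55, 209-226.

[16] Jiang, Z. and Polyanskii, A. (2017). Proof of László Fejes Tóth's zone conjecture, Geom. Funct. Anal., 27, 1367-1377.

[17] Luo, Z.-Q., Sidiropoulos, N. D., Tseng, P. and Zhang, S. (2007). Approximation bounds for quadratic optimization with homogeneous quadratic constraints, SIAM J. Optim., 18, 1-28.

[18] Ortega-Moreno, O. (2021). An optimal plank theorem, Proc. Amer. Math. Soc., 149, 1225-1237.

[19] Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res., 23, 339-358.

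[20] Pólik, I. and Terlaky, T. (2007). A survey of the S-lemma, SIAM Rev., 49, 371-418.

[21] Polyak, B. T. (1998). Convexity of quadratic transformations and its use in control and optimization, J. Optim. Theory Appl., 99, 553-583.

[22] So, A. M.-C., Ye, Y. and Zhang, J. (2008). A unified theorem on SDP rank reduction, Math. Oper. Res., 33, 910-920.

[23] Yuan, Y. (1990). On a subproblem of trust region algorithms for constrained optimization, Math. Program., 47, 53-63.

[24] Zhao, Y. (2022). Exploring a planet, revisited, Amer. Math. Monthly, 129, 678-680.
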